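# Where Cross-Entropy Rests Between Modes: Plateaus Are Class Hierarchies in the Unconstrained Features Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Under mean-squared error, a linear network that learns data modes one at a time pauses at partial sums of a singular value decomposition. Under cross-entropy the learned modes diverge, so these resting points do not exist. We determine what replaces them, for arbitrary class sizes. The logit dynamics of the unconstrained features model can stall at a prediction matrix if and only if every example is predicted *uniformly* over a set of candidate classes and these sets form a *hierarchy*. In particular, every plateau loss is the logarithm of an integer, and the list of plateau predictions does not depend on the class frequencies. We then show that gradient flow spends all but a vanishing fraction of its time near these plateaus. This holds uniformly over bounded initializations, for linear networks of every depth and width with linearly independent inputs. Finally, for long-tailed data and generic small initialization, the first mode alone fits the two largest classes, and the second mode is delayed relative to mean-squared error.

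## 1 Introduction

Two results underlie the theory of sequential learning with mean-squared error (MSE). Baldi & Hornik (1989) showed that the critical points of a linear network correspond to subsets of the data modes. Saxe et al. (2014) showed that gradient flow (GF) from small spectral initialization adds these modes in order. Together they describe both the drops of the loss curve and its plateaus.

For cross-entropy (CE), Anonymous (2026) recently studied the drops. In the unconstrained features model (UFM) with step-imbalanced classes, they show that modes activate sequentially and then diverge. This leaves the plateaus unexplained: if a learned mode has no finite target, where does the network wait for the next one? Our contributions are as follows.

- **Classification of plateaus.** We find every prediction matrix at which the logits can stall (Thm. 1). These are indexed by forests of classes, even though the data have no hierarchical structure. We also compute the residual modes on each plateau (Prop. 1).
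- **Regularized critical points.** As regularization vanishes, every critical point of the ridge-regularized problem approaches this list (Thm. 2).
- **Gradient-flow dynamics.** On every long time scale, the loss curve is a staircase with steps at the listed values (Thm. 3). For long-tailed data we identify the classes learned on the first plateau and bound its length from below (Thm. 4).

**Closely related work.** For MSE, saddle-to-saddle dynamics have been studied extensively (Gidel et al., 2019; Li et al., 2021; Jacot et al., 2021; Martin et al., 2026). For CE, three lines of work are closest.

*(a) Spectral dynamics.* Garrod et al. (2025; 2026) and Anonymous (2026) analyze trajectories under Hadamard initialization, with at most two class sizes. We need neither restriction.

*(b) Landscape and implicit bias.* Zhu et al. (2021), Thrampoulidis et al. (2022) and Hong & Ling (2023) characterize global minimizers. The KKT theory of Lyu & Li (2020) and Ji et al. (2022) applies once the loss is below $\log 2$, which is after the last positive plateau.

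*(c) Critical values at infinity.* Definable functions are known to have finitely many asymptotic critical values (Kurdyka et al., 2000; D'Acunto, 2000), but those theorems do not identify them. To our knowledge, no explicit classification was known for CE.

**Notation.** Let $[K]=\{1,\dots,K\}$. We write $u_S$ for the uniform distribution on $S\subseteq[K]$, $\mathbb S$ for the columnwise softmax, and $s_k(\cdot)$ for the $k$-th singular value. Unmarked norms are Euclidean or Frobenius.

## 2 Problem Setup and Background

**Data.** There are $n$ examples with labels $y_j\in[K]$, and class $c$ has $n_c\ge1$ examples. Let $Y\in\mathbb R^{K\times n}$ be the one-hot matrix and $D=\operatorname{diag}(n_c)$. The *data modes* are the singular modes of $\widehat Z=(I-\frac1K\mathbf 1\mathbf 1^\top)Y$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$.

**Model.** The logits are $Z=W_L\cdots W_1X$, where $X$ has linearly independent columns and $\theta=(W_1,\dots,W_L)$. The UFM (Mixon et al., 2020) is the case $Z=WH$, that is, $L=2$ and $X=I$. Let $P=\mathbb S(Z)$ have columns $p_j$, and set
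$$G=Y-P,\qquad \mathcal L=-\sum_j\log p_j(y_j).$$
GF is $\dot\theta=-\nabla\mathcal L(\theta)$. For the UFM it reads $\dot W=GH^\top$, $\dot H=W^\top G$.

**Plateaus.** Define the *speed* of a logit matrix by
$$V(Z)=\big(\|G^\top Z\|^2+\|GZ^\top\|^2\big)^{1/2}.$$

**Lemma 1.** *(i) For the UFM with $W^\top W=HH^\top$, GF satisfies $V(Z)\le\|\dot Z\|\le\sqrt2\,V(Z)$. (ii) For every depth and every $\theta$, $V(Z)\le C_X\|\theta\|\,\|\nabla\mathcal L(\theta)\|$, where $C_X$ depends only on $X$.*

*Proof.* (i) We have $\dot Z=WW^\top G+GH^\top H$. Since $(WW^\top)^2=ZZ^\top$ and $(H^\top H)^2=Z^\top Z$, the two terms have norms $\|G^\top Z\|$ and $\|GZ^\top\|$. Their inner product is $\|W^\top GH^\top\|^2\ge0$.

(ii) Use $GZ^\top=-(\nabla_{W_L}\mathcal L)W_L^\top$ and $Z^\top G=-X^\top W_1^\top(\nabla_{W_1}\mathcal L)X(X^\top X)^{-1}$. ∎

**Definition 1.** A *plateau* is a limit of $\mathbb S(Z)$ along a sequence of logit matrices with $V(Z)\to0$.

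With the MSE residual $\widehat Z-Z$ in place of $G$, the equation $V(Z)=0$ says that $Z$ is a partial sum of an SVD of $\widehat Z$. This is the Baldi–Hornik list. Our question is: *what is the corresponding list for CE, and does training follow it?*

## 3 Plateaus Are Hierarchies

**Definition 2.** A *hierarchy* $\mathcal S$ assigns a candidate set $S_c\subseteq[K]$ to each class $c$ so that:

- **(H1)** $c\in S_c$, and $i\in S_c$ implies $S_i\subseteq S_c$;
- **(H2)** any two candidate sets are nested or disjoint;
- **(H3)** among the candidate sets other than $[K]$, the number of distinct maximal sets is not exactly one.

The minimal candidate sets are its *leaves*. Let $P_{\mathcal S}$ be the matrix with columns $u_{S_{y_j}}$.

Equivalently, partition the classes into blocks, arrange the blocks in a rooted forest, and let $S_c$ consist of the block of $c$ and all its descendants. Condition (H3) excludes a single tree whose root has exactly one child.

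**Theorem 1 (Classification).** *For all class sizes, the plateaus are exactly the matrices $P_{\mathcal S}$ with $\mathcal S$ a hierarchy. The loss on the plateau $P_{\mathcal S}$ is*
$$\mathcal L_{\mathcal S}=\sum_c n_c\log|S_c|.$$

A stalled network has therefore ruled out some classes for each example and is indifferent among the rest. It does not favor a frequent candidate over a rare one, although doing so would often lower the loss. Every plateau except the fully uniform one lies at infinite logit norm.

For $K=3$ there are 14 plateaus. With one example per class, their losses are $\log27$, $\log4$, $\log3$, $\log2$ and $0$. The value $\log 2$ comes from $S_1=\{1\}$, $S_2=\{2\}$, $S_3=\{2,3\}$, so confusion can be one-sided. In general, forests with singleton blocks already give $(K+1)^{K-1}-K(K-1)^{K-2}$ plateaus. MSE with distinct singular values has $2^{K-1}$.

**Proof sketch.** View $P$ as a Markov chain that moves from the true class to a predicted class. Then $G^\top Z\to0$ makes the columns of $Z$ almost harmonic, and $GZ^\top\to0$ makes its rows almost stationary. The maximum principle would settle the matter for bounded $Z$. The difficulty is that vanishing probabilities multiply diverging logits, and App. A controls these products. For the converse, App. B builds the logits from hitting probabilities and occupation measures of a chain. A fixed-point argument makes that chain equal to the softmax of those logits.

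The hierarchy also determines the modes that remain to be learned.

**Proposition 1 (Modes on a plateau).** *Let $\mathcal S$ have $\ell$ leaves. For each candidate set $S$, put $E_S=\{c:S_c=S\}$.*

*(i) The residual $Y-P_{\mathcal S}$ has rank $K-\ell$. Its nonzero squared singular values are the nonzero eigenvalues of the blocks*
$$\Big(n_c\delta_{cc'}-\frac{\sqrt{n_cn_{c'}}}{|S|}\Big)_{c,c'\in E_S}.$$
*(ii) If $V(Z)\to0$ and $\mathbb S(Z)\to P_{\mathcal S}$, the column-centered logits are within $o(1)$ of a matrix of rank at most $\ell-1$.*

*Proof.* The vector $e_c-u_{S_c}$ has zero sum and is supported on $S_c$. If $S_c\subsetneq S_{c'}$, then $c'\notin S_c$, so $e_{c'}-u_{S_{c'}}$ is constant on $S_c$. Hence residual columns with different candidate sets are orthogonal. Columns with the same set $S$ have inner product $\delta_{cc'}-1/|S|$. The resulting block is singular exactly when $E_S=S$, that is, when $S$ is a leaf, and it then has corank one. This gives (i).

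For (ii), $s_{K-\ell}(G)$ stays bounded below if $\ell<K$. So $G^\top Z\to0$ removes the component of $Z$ along $K-\ell$ left singular vectors of $G$, all orthogonal to $\mathbf 1$. ∎

As an example, take $M=K/2$ classes of size $R$ and $M$ classes of size one. Sending the three modes of Anonymous (2026) to infinity in turn gives hierarchies with losses $M\log K$, $M\log M$ and $0$. On the first of these, the majority–minority singular value of the residual has dropped from $\sqrt{(R+1)/2}$ to $1/\sqrt2$.

## 4 Regularized Critical Points

Measure the distance to the list of plateaus by
$$\Delta(Z)=\min_{\mathcal S}\big(\|\mathbb S(Z)-P_{\mathcal S}\|+|\mathcal L(Z)-\mathcal L_{\mathcal S}|\big).$$
By Thm. 1 and compactness, $V(Z)\to0$ implies $\Delta(Z)\to0$. To apply this we need one more fact, proved in App. C.

**Lemma 2 (Radial derivative).** *For all $\delta,B>0$ there is $\rho$ such that $\|\theta\|\ge\rho$ and $\mathcal L(\theta)\le B$ imply*
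$$|\langle\theta,\nabla\mathcal L\rangle|\le\delta\big(1+\|\theta\|\,\|\nabla\mathcal L\|\big).$$

Anonymous (2026) identify the positive radial points of their reduced flow with points of the regularization path. The next result covers all radial points of the parameter flow, including saddles and the minimizers of narrow networks.

**Theorem 2.** *For any depth and widths, $\Delta\to0$ as $\lambda\to0^+$, uniformly over all critical points of $\mathcal L(\theta)+\frac\lambda2\|\theta\|^2$.*

*Proof.* At such a point $\nabla\mathcal L=-\lambda\theta$. By homogeneity, $L\langle G,Z\rangle=\lambda\|\theta\|^2\ge0$. Since $\langle G,Z\rangle$ is the total entropy of the $p_j$ minus $\mathcal L$, we get $\mathcal L\le n\log K$. For $\delta<1$, Lemma 2 now gives
$$\|\theta\|\,\|\nabla\mathcal L\|=\lambda\|\theta\|^2\le\max\{\lambda\rho^2,\ \delta/(1-\delta)\}.$$
Let $\lambda\to0$, then $\delta\to0$, and apply Lemma 1. ∎

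## 5 Gradient-flow Path

### 5.1 Staircase

**Theorem 3 (GF stays near hierarchies).** *For any depth and widths, and every $B>0$,*
$$\lim_{T\to\infty}\ \sup_{\|\theta_0\|\le B}\ \frac1T\int_0^T\Delta(Z_t)\,dt=0.$$

*Proof.* Let $\mathcal L_0$ bound the loss on the ball of radius $B$, and let $U=\max_{t\le T}\|\theta_t\|^2$. Since $\int_0^\infty\|\nabla\mathcal L\|^2dt\le\mathcal L_0$,
$$\int_0^T\|\theta\|\,\|\nabla\mathcal L\|\,dt\le\sqrt{UT\mathcal L_0}.\tag{1}$$
Take $\rho\ge B$ from Lemma 2, applied with $\delta<1$ and loss bound $\mathcal L_0$. Integrating $\frac{d}{dt}\|\theta\|^2=-2\langle\theta,\nabla\mathcal L\rangle$ outside the ball of radius $\rho$ gives
$$U\le\rho^2+2\delta T+\delta(U+T\mathcal L_0).$$
As $\delta$ is arbitrary, $U=o(T)$ uniformly in $\theta_0$. So (1) is $o(T)$, and by Lemma 1 the time average of $V(Z_t)$ tends to zero. The claim follows because $\Delta$ is bounded along these trajectories. ∎

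**Corollary 1.** *From every initialization, the loss converges to some $\mathcal L_{\mathcal S}$. If $\theta_0=\varepsilon\bar\theta$ and $\varepsilon\to0$, every subsequential pointwise limit of $s\mapsto\mathcal L(\theta_{s\log(1/\varepsilon)})$ is a step function whose steps are values $\mathcal L_{\mathcal S}$.*

Both claims follow from Thm. 3 because the loss is monotone in time. Subsequential limits exist by Helly's selection theorem.

### 5.2 Emergence

We now treat long-tailed data, for which Anonymous (2026) note that new ideas are likely to be needed. Let $K\ge3$ and $n_1>n_2>n_3\ge\dots\ge n_K$. Then $n_1>\sigma_1^2>n_2>\sigma_2^2>n_3$. Put $\Lambda=\log(1/\varepsilon)$ and
$$\tau_1=\frac1{\sigma_1},\qquad \tau_2=\frac1{\sigma_1}+\frac{1-\sigma_2/\sigma_1}{\sqrt{n_3}}.$$

**Theorem 4 (First plateau).** *Run GF on the UFM of any width from $\varepsilon\bar\theta$, with $\bar\theta$ outside a fixed proper linear subspace. Fix $\tau_1<a<b<\tau_2$. As $\varepsilon\to0$, on the interval $[a\Lambda,b\Lambda]$:*

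*(i) $s_2(Z_t)\to0$ uniformly;*

*(ii) the time-averaged distance from $P_t$ to the plateaus whose leaves are exactly $\{1\}$ and $\{2\}$ tends to zero.*

The proof is in App. D. Under MSE the second mode appears at time $\Lambda/\sigma_2$ (Gidel et al., 2019). Since $\sigma_2>\sqrt{n_3}$, we always have $\tau_2>1/\sigma_2$, and the ratio is unbounded for class sizes $(4N,N,1)$ as $N\to\infty$. The reason is that the first CE mode keeps rotating until it has also fitted class 2. The residual that drives the second mode then comes only from the smaller classes.

## 6 Discussion

Subsets of data modes index the plateaus of MSE, and hierarchies of classes index those of CE. The data modes govern the first escape from the origin. On later plateaus the residual has the modes of Prop. 1.

Our results have three limits. The converse in Thm. 1 constructs points of vanishing speed, and does not show that every hierarchy is visited from small initialization. Thm. 3 controls predictions in time average, and we do not determine the full sequence of plateaus or their exact lengths. Finally, biases, soft labels and linearly dependent inputs are not covered.

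## A Proof of Theorem 1: Every plateau is a hierarchy

Take a sequence with $V(Z)\to0$ along which $P$ converges. We pass to subsequences freely. Write $m_j(k)=-\log p_j(k)\ge0$. The entry $(G^\top Z)_{jj'}$ and the difference $(GZ^\top)_{ii}-(GZ^\top)_{ik}$ give
$$\sum_kp_j(k)\,m_{j'}(k)=m_{j'}(y_j)+o(1)\qquad\text{for all examples } j,j',\tag{2}$$
$$\sum_jG_{ij}\big(m_j(k)-m_j(i)\big)=o(1)\qquad\text{for all classes } i,k.\tag{3}$$

### A.1 Supports

With $j'=j$, (2) shows that $m_j(y_j)\le\log K+o(1)$. If $y_j=y_{j'}$, four instances of (2) give
$$\sum_k\big(p_j(k)-p_{j'}(k)\big)\big(\log p_j(k)-\log p_{j'}(k)\big)\to0.$$
So all examples of class $c$ have the same limit $q_c$. Its support $S_c$ contains $c$.

Applying (2) with $y_j=c$ and keeping one term on the left gives
$$m_{j'}(k)\le C\big(1+m_{j'}(c)\big)\qquad\text{for all } k\in S_c\text{ and all } j'.\tag{4}$$
Thus $c\in S_{c'}$ implies $S_c\subseteq S_{c'}$, which proves (H1).

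### A.2 Uniformity

Let $k\in S_i$. If $i\notin S_{y_j}$, then by (4) the $j$-th term of (3) is $O\big(p_j(i)(1+m_j(i))\big)=o(1)$. Otherwise $i,k\in S_{y_j}$ and the term converges. Therefore
$$\sum_{c:\,i\in S_c}n_c\big(\delta_{ic}-q_c(i)\big)\log\frac{q_c(i)}{q_c(k)}=0.\tag{5}$$
We prove $q_c=u_{S_c}$ by downward induction on $|S_c|$. Fix a support $S$ and let $E=\{c:S_c=S\}$.

*Case $E\ne S$.* For $i\in E$, each class $c\notin E$ in (5) has $S_c\supsetneq S$, so it contributes zero by induction. Fix $k,k'\in S$ and set $v_c=n_c\log(q_c(k)/q_c(k'))$. Subtracting two instances of (5) gives $v_i=\sum_{c\in E}q_c(i)v_c$ for $i\in E$. Hence
$$\sum_{i\in E}|v_i|\le\sum_{c\in E}q_c(E)|v_c|.$$
Since every $q_c(E)<1$, we get $v=0$.

*Case $E=S$.* Fix $c'\in S$ and put $\varphi=-\log q_{c'}$ on $S$. Dropping the terms $k\notin S$ from (2) gives $\sum_{k\in S}q_c(k)\varphi(k)\le\varphi(c)$ for all $c\in S$. Taking $c$ to minimize $\varphi$ shows that $\varphi$ is constant.

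### A.3 Nesting

Suppose $S_x$ and $S_{x'}$ share a class $b$ and neither contains the other. By (H1), $x'\notin S_x$ and $x\notin S_{x'}$. Set
$$\nu_j=m_j(x)+m_j(x').$$
Every product $G_{ij}m_j(i)$ is bounded, so (3) gives $G\nu=O(1)$.

We may assume that each flux $\nu_jp_j(i)$ either stays bounded or tends to infinity. In the latter case, join $y_j$ and $i$ by an edge. Both $x$ and $x'$ are joined to $b$, so they lie in one connected component $\mathcal C$. Let $\tilde\nu$ equal $\nu$ on examples with label in $\mathcal C$, and zero elsewhere. Fluxes into and out of $\mathcal C$ are bounded, so $G\tilde\nu=O(1)$.

Let $j^*$ maximize $\tilde\nu$, and put $M=\nu_{j^*}\to\infty$ and $\varphi=m_{j^*}/M$. Define
$$B(s,t)=e^{-s}-e^{-t}+e^{-t}(s-t)\ge0.$$
Then
$$-\langle e^{-\varphi},G\tilde\nu\rangle=\sum_{j,i}\tilde\nu_jp_j(i)B\big(\varphi(i),\varphi(y_j)\big)-\sum_j\tilde\nu_je^{-\varphi(y_j)}\Big(\sum_ip_j(i)\varphi(i)-\varphi(y_j)\Big).$$
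The left side is bounded. The last sum is $o(1)$ by (2) and $\tilde\nu_j\le M$. Hence $B(\varphi(i),\varphi(y_j))\to0$ on every edge of $\mathcal C$.

If $s,t\ge0$, $B(s,t)\to0$, and one of $s,t$ tends to zero, then so does the other. Since $\varphi(y_{j^*})\to0$, it follows that $\varphi\to0$ on all of $\mathcal C$. This contradicts $\varphi(x)+\varphi(x')=1$ and proves (H2).

### A.4 The top of the hierarchy

Suppose $S$ is the only maximal support other than $[K]$. Every class outside $S$ then has support $[K]$. Choose $j'$ with $S_{y_{j'}}=S$, and let $k$ maximize $m_{j'}$. Then $k\notin S$ and $m_{j'}(k)\to\infty$. For an example $j$ of class $k$, (2) gives
$$m_{j'}(k)\le\big(1-p_j(S)\big)m_{j'}(k)+O(1).$$
This is impossible because $p_j(S)\to|S|/K$. So (H3) holds. ∎

## B Proof of Theorem 1: Every hierarchy is a plateau

We use logits that are constant on each class. In this appendix $Z$ and $P$ are therefore $K\times K$. We must make $(I-P)^\top Z$ and $(I-P)DZ^\top$ arbitrarily small.

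### B.1 Adding one mode

Fix disjoint nonempty sets $T^+,T^-\subseteq[K]$, and let $O$ contain the remaining classes. On each side, with the sign suppressed, fix a chain
$$\emptyset=S^0\subsetneq S^1=R\subsetneq\dots\subsetneq S^J=T\subsetneq S^{J+1}=[K],\qquad E_k=S^k\setminus S^{k-1}.$$
Here $J=1$, and so $R=T$, is allowed. Let $Z^0$ be any matrix supported on $(R^+\times R^+)\cup(R^-\times R^-)$. For $c\in E_k$ with $k\le J$, let $q_c^*$ be the softmax of column $c$ of $Z^0$, conditioned on $S^k$. This is $u_{S^k}$ when $k\ge2$. For $c\in O$, let $q_c^*=u_{[K]}$.

**Lemma 3.** *There are sequences $w,h\in\mathbb R^K$ such that $Z=Z^0+wh^\top$ satisfies*
$$p_c\to q_c^*,\qquad\|h\|\,\|(I-P)^\top w\|\to0,\qquad\|w\|\,\|(I-P)Dh\|\to0.$$

*Proof.* We fix a large constant $A$ below and let $N\to\infty$. Constants in $\lesssim$ and $\asymp$ are independent of $A$, $N$ and the parameters, once $N$ is large in terms of $A$. On each side, put $r=N^{1/J}$ and choose a base class $o\in R$.

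*Step 1: a family of chains.* For each side and each $k\le J$, take the following parameters:

- distributions $q_c\ge q_c^*/2$ on $S^k$, for $c\in E_k$;
- a distribution $\xi_k$ on pairs $(c,i)$ with $c\in E_k$ and $i\notin S^k$, giving mass at most $1/N$ to $i\notin S^{k+1}$;
- a number $x_k\in[1/A,A]$.

The parameter set is compact and convex. Put $\pi_k=x_k/r$, $\Pi_k=\pi_k\cdots\pi_J$ and $\Pi_{J+1}=1$. Note that $A^{-K}\le N\Pi_1\le A^K$.

Define a Markov chain $Q$ as follows. From $c\in E_k$ it jumps to $i\notin S^k$ with probability $\pi_k\xi_k(c,i)$, and otherwise draws from $q_c$. From $O$ it jumps uniformly. Each move from $E_k$ to a class in $S^k$ has probability at least some constant $\kappa>0$. Skipping a level upward has probability at most $A/(rN)=o(\Pi_1)$.

*Step 2: the two vectors.* Let $w_c$ be the probability of hitting $o^+$ before $o^-$ from $c$. Put $\varphi=1-w$ for the plus side and $\varphi=w$ for the minus side. Let $\mu(c)$ be the expected number of visits to $c$, starting at $o$, before returning to $o$ or leaving $T$. Thus $\mu(o)=1$ and $\mu(T)\le1/\kappa$. These depend continuously on the parameters. We claim
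$$\varphi\lesssim\Pi_k\text{ on }S^k,\qquad\varphi\gtrsim\Pi_k\text{ on }E_k\ \ (k\ge2),\qquad\mu\asymp\Pi_1/\Pi_k\text{ on }E_k\ \ (k\le J).\tag{6}$$

For the lower bounds, climb one level at a time. Within $E_k$, move to the class with the largest probability of entering $E_{k+1}$, unless already there, and then enter it. This has probability $\gtrsim\pi_k$ and avoids a return to $o$. From outside $T$, the opposite base class is reached within one step with probability $\gtrsim1$.

For the upper bounds, put $\Phi_k=\max_{S^k}\varphi$ and $U_k=\mu(T\setminus S^{k-1})$. The one-step equations give
$$\kappa\Phi_k\le\pi_k\Phi_{k+1}+o(\Pi_1),\qquad\kappa U_{k+1}\le\pi_kU_k+o(\Pi_1).$$
Induction from $\Phi_{J+1}\le1$ and $U_1\le1/\kappa$ proves (6).

Now set $h=0$ on $O$ and
$$h_c=\pm\frac{\log N}{r\,\Pi_1}\cdot\frac{\mu(c)}{n_c}\qquad\text{on }T^\pm.$$
Up to a constant, column $c\in E_k$ of $wh^\top$ is $-\varphi\,|h_c|$. By (6),
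$$\varphi(i)|h_c|\ \ \begin{cases}\lesssim(\log N)/r,&i\in S^k,\\ \asymp(\log N)/x_k,&i\in E_{k+1},\\ \gtrsim r(\log N)/A^2,&i\notin S^{k+1}.\end{cases}\tag{7}$$
In particular $p_c\to q_c^*$, uniformly in the parameters.

*Step 3: matching the chain to the softmax.* Let $\hat\pi_k=\sum_{c\in E_k,\,i\notin S^k}p_c(i)$. Define new parameters by
$$q_c'=p_c(\,\cdot\mid S^k),\qquad\xi_k'(c,i)=p_c(i)/\hat\pi_k,\qquad x_k'=\operatorname{clip}_{[1/A,A]}(x_k+\pi_k-\hat\pi_k).$$
By (7), for large $N$ this is a continuous self-map of the parameter set. It has a fixed point by Brouwer's theorem.

Also by (7), $N^{-C_1/x_k}\lesssim\hat\pi_k\lesssim N^{-C_2/x_k}$, with $C_1,C_2>0$ independent of $A$. Fix $A>\max\{1,KC_1,1/C_2\}$. For large $N$ we have $\hat\pi_k>\pi_k$ when $x_k=A$, and $\hat\pi_k<\pi_k$ when $x_k=1/A$. So at the fixed point every $x_k$ is interior and $\hat\pi_k=\pi_k$. Hence $Q(c,\cdot)=p_c$ for all $c$.

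*Step 4: the errors.* The vector $(I-P)^\top w$ now vanishes except at the two base classes, where its size is $\lesssim\Pi_1\le A^K/N$. Since $\|h\|\lesssim A^KN^{1-1/K}\log N$, the first product tends to zero.

On each side, $\mu-P\mu$ vanishes on $T\setminus\{o\}$. Its $\ell_1$ norm is twice the flux out of $T$, which is at most $\pi_JU_J+o(\Pi_1)\lesssim\Pi_1$. Thus $\|(I-P)Dh\|\lesssim N^{-1/K}\log N$, while $\|w\|\le\sqrt K$. ∎

### B.2 Induction

We show by induction on $K$ that every hierarchy is realized by logits with centered columns. If every $S_c=[K]$, take $Z=0$. This includes $K=1$.

Otherwise (H3) provides at least two maximal proper candidate sets. Let $T^+$ be one of them and $T^-$ the union of the others. All remaining classes have $S_c=[K]$.

Restrict the family to one side $T$. If the restriction violates (H3), pass to its unique maximal proper set; every class removed in this step has $S_c=T$. Repeat until the restriction is a hierarchy on some set $R$. This produces the chains of App. B.1.

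By induction, choose centered logits realizing the hierarchies on $R^+$ and $R^-$ to accuracy $\delta$. Pad them with zeros to form $Z^0$, and apply Lemma 3. Centering $w$ changes neither $P$ nor $(I-P)^\top w$, and does not increase $\|w\|$. The contribution of $wh^\top$ to both error matrices tends to zero.

It remains to check the contribution of $Z^0$ in the limit $p_c=q_c^*$. For $c\notin R^\pm$, the vector $e_c-q_c^*$ is constant on $R^\pm$, so it is orthogonal to the centered columns of that block. Also, $(I-P)D(Z^0)^\top$ involves only the residual columns of classes in $R^+\cup R^-$. Only the two inner errors remain, and they are $O(\delta)$. Let $N\to\infty$ and then $\delta\to0$. ∎

Each step adds rank one, so a hierarchy with $\ell$ leaves is realized with rank at most $\ell-1$. Every plateau is therefore available to a balanced UFM of width $K-1$.

## C Proof of Lemma 2

This is a standard type of o-minimal argument; related ones appear in D'Acunto (2000) and Ji & Telgarsky (2020). The real exponential field is o-minimal (Wilkie, 1996), and $\mathcal L$ is definable in it. We use two consequences (van den Dries, 1998). First, an unbounded definable set contains a definable curve $\theta(\rho)$ with $\|\theta(\rho)\|=\rho$ for all large $\rho$. Second, a definable function of one variable is eventually $C^1$ and monotone, with definable derivative.

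If $g$ is bounded and definable, then $\rho g'(\rho)$ has a limit in $[-\infty,\infty]$. That limit is zero, since otherwise $g$ would be unbounded.

Suppose the points with $\mathcal L\le B$ that violate the inequality form an unbounded set, and take a curve in it. Applying the observation to $\mathcal L(\theta(\rho))$ and to the coordinates of $\theta(\rho)/\rho$ gives $\rho\langle\theta',\nabla\mathcal L\rangle\to0$ and $\theta'-\theta/\rho\to0$. Therefore
$$\langle\theta,\nabla\mathcal L\rangle=\rho\langle\theta',\nabla\mathcal L\rangle-\rho\langle\theta'-\theta/\rho,\nabla\mathcal L\rangle=o\big(1+\rho\|\nabla\mathcal L\|\big),$$
a contradiction. ∎

## D Proof of Theorem 4

### D.1 First escape

Alignment during the first escape is well known (Li et al., 2021; Jacot et al., 2021). We prove the version needed here.

The equation $\sum_i(n_i-s)^{-1}=0$ has a root in each of $(n_2,n_1)$ and $(n_3,n_2)$. By Cauchy interlacing these roots are $\sigma_1^2$ and $\sigma_2^2$. The top singular vectors of $\widehat Z$ are $u_i\propto(n_i-\sigma_1^2)^{-1}$ and $v_j=u_{y_j}/\sigma_1$. Hence
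$$u_2<u_i<0<u_1\qquad(i\ge3).$$

Stack $\Theta=\binom{W}{H^\top}$. Then $\dot\Theta=A_t\Theta$, where $A_t=\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)$. At $Z=0$, this matrix has top eigenvalues $\sigma_1>\sigma_2$ and top eigenvector $e=(u,v)/\sqrt2$. We assume $e^\top\bar\Theta\ne0$, which excludes a proper subspace.

Let $t_\varepsilon$ be the first time at which $s_1(\Theta)=\eta$, for a small constant $\eta$. Until then, $A_t$ is within $\kappa=C\eta^2$ of its value at $Z=0$. A cone of aperture $O(\kappa)$ about $e$ is therefore invariant, and in it the $e$-component grows at rate at least $\sigma_1-2\kappa$.

Let $\Psi_t$ be the propagator. It satisfies $s_1(\Psi_t)s_2(\Psi_t)\le e^{(\sigma_1+\sigma_2+2\kappa)t}$, so
$$s_1(\Psi_t)=e^{(\sigma_1+O(\kappa))t},\qquad s_2(\Psi_t)\le e^{(\sigma_2+4\kappa)t}.$$
The cone argument also applies to $\Psi_t^\top$. For large $t$, both top singular vectors of $\Psi_t$ are thus within $O(\kappa)$ of $e$. It follows that
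$$t_\varepsilon=(\tau_1+O(\kappa))\Lambda,\qquad s_2(\Theta_{t_\varepsilon})\le\varepsilon^{1-\sigma_2/\sigma_1-O(\kappa)}.\tag{8}$$

Let $z$ be the top right singular vector of $\Theta_{t_\varepsilon}$. Write $\binom wh=\Theta z$ and $\Xi=\Theta(I-zz^\top)$. Both solve the same linear equation as $\Theta$, and $Z=wh^\top+O(\|\Xi\|^2)$. With the appropriate sign of $z$, $(w,h)=\eta(e+O(\kappa))$ at time $t_\varepsilon$.

### D.2 Classes 1 and 2 stay extreme

Put $\beta=\sqrt{n_3}(\tau_2-b)/2$. Let $t'$ be the smaller of $b\Lambda$ and the first time after $t_\varepsilon$ at which $\|\Xi\|=\varepsilon^\beta$. On $[t_\varepsilon,t']$ we have $\|\theta\|=O(\sqrt\Lambda)$. Replacing $Z$ by $wh^\top$ therefore changes $\dot w$ and $\dot h$ by $O(\varepsilon^\beta)$. Below, $c$ and $c'$ are positive constants independent of $\varepsilon$.

At time $t_\varepsilon$,
$$w_2<w_i<w_1\qquad(i\ge3).\tag{9}$$
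As long as (9) holds, we have the following three facts.

1. Since $\dot h_j=w_{y_j}-\langle p_j,w\rangle$, features of class 1 increase and those of class 2 decrease. They stay above $c$ and below $-c$, respectively.
2. We have $w_1-w_2\ge c$, because $\|w\|^2-\|h\|^2$ and $\mathbf 1^\top w$ are conserved and are $O(\varepsilon)$.
3. If $y_{j'}=2$, then $h_j\ge h_{j'}-o(1)$ for all $j$. The reverse bound holds for class 1.

For the third fact, the distance between two columns of $H$ in the same class never increases, by convexity of the loss in $H$. So the bound holds at $t_\varepsilon$. It persists because $\langle\mathbb S(ws),w\rangle$ increases with $s$, which gives $\dot h_j-\dot h_{j'}\ge-O(\varepsilon^\beta)$ whenever $h_j\le h_{j'}$.

Fix $i\ge3$. Let $g=w_i-w_2$, and let $\alpha=|h_{j'}|$ for an example $j'$ of class 2. Then
$$\dot g\ge(n_2-n_i)\alpha-\sum_j\big(p_j(i)-p_j(2)\big)h_j-o(1).$$
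For the logits $wh^\top$, a summand with $h_j\le0$ is at most $gh_j^2\le2g\alpha^2$. A summand with $h_j>0$ is at most $gh_j^2e^{-h_j(w_1-w_i)}\le g/(w_1-w_i)^2$. Since $n_2-n_i\ge1$, there is $c'>0$ such that, for small $\varepsilon$,
$$g\alpha\le c'\quad\Longrightarrow\quad\dot g\ge c'.\tag{10}$$
The same argument applies to $w_1-w_i$, using $n_1>n_i$. Neither gap can reach zero, so (9) holds on all of $[t_\varepsilon,t']$.

### D.3 The plateau and its length

Let $\varepsilon\to0$, and take times in $[t_\varepsilon,t']$ at which $\|\theta\|\,\|\nabla\mathcal L\|\to0$. By Thm. 1, every limit of $P$ is some $P_{\mathcal S}$.

At these times $\dot g\to0$, so (10) gives $g\alpha>c'$. Hence $p_{j'}(i)/p_{j'}(2)$ stays bounded away from one, and uniformity forces $i\notin S_2$. The first two facts likewise give $1\notin S_2$. Thus $S_2=\{2\}$, and symmetrically $S_1=\{1\}$. By (9), every column of $wh^\top$ attains its maximum at class 1 or class 2, so there are no other leaves. Prop. 1 now gives $s_1(Y-P_{\mathcal S})\le\sqrt{n_3}$.

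The integral in (1), with $T=b\Lambda$, is $o(\Lambda)$. So these conclusions hold up to $o(1)$ outside a set of times of length $o(\Lambda)$. Since $G$ is bounded,
$$\int_{t_\varepsilon}^{t'}s_1(G)\,dt\le\sqrt{n_3}\,(t'-t_\varepsilon)+o(\Lambda).$$
Grönwall's inequality and (8) yield $\|\Xi_{t'}\|\le\varepsilon^{2\beta-O(\kappa)}$. For small enough $\eta$, this is below $\varepsilon^\beta$, and also $t_\varepsilon<a\Lambda$. Hence $t'=b\Lambda$, which proves both claims. ∎
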